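# The Sharp Instance-Optimal Ratio for Differentially Private Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\rho^*$ be the optimal ratio such that an $(\varepsilon,\delta)$-differentially private mechanism estimates the sum of every $D\in\{0,\dots,U\}^n$ within $\rho^*\max\{1,\max D\}/\varepsilon$, with probability $1-\beta$. This ratio was known up to a constant factor, for large $n$ and $\delta\le n^{-2}$. We remove both restrictions and replace the constant factor by an additive error. For $\varepsilon\le1$ and $\beta\le1/3$, put

$$\Phi=\frac{U}{U+1}\min\left\{\varepsilon n,\ \log\Big(1+\frac1{\beta/H+\gamma}\Big)+\log\Big(1+\frac1{\beta+\gamma}\Big)\right\},$$

where $\gamma=\delta/(e^\varepsilon-1)$ and $H$ is an explicit effective number of scales. We prove

$$\Phi-8\le\rho^*\le\Phi+O(\log\log(3+\Phi)).$$

The remainder is $O(1)$ in a wide range that includes every fixed $\beta$, but it is not bounded uniformly. For pure privacy, fixed $\beta$ and large $n$, the ratio is $\log\log U-\log\log\log\log U+O(1)$. The upper bound is attained in expected time polynomial in $n$ and $\log U$ in the exact-real model.

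## 1 Introduction

A public bound $U$ on the entries of a database is often far larger than any entry that occurs. One therefore wants a private estimate of the sum whose error is proportional to the largest entry present. That entry is itself private, and adapting to it has a cost. We determine this cost to within a small additive term.

For $D=(x_1,\dots,x_n)\in\{0,\dots,U\}^n$, write $S(D)=\sum_i x_i$ and $m(D)=\max\{1,x_1,\dots,x_n\}$. Neighboring databases differ by the replacement of one record. Let $\operatorname{err}_\beta(M,D)$ be the $(1-\beta)$-quantile of $|M(D)-S(D)|$. Following [IOR26], define

$$\rho^*=\rho^*_{\varepsilon,\delta,\beta}(n,U)=\inf_M\max_D\frac{\varepsilon\operatorname{err}_\beta(M,D)}{m(D)},$$

with the infimum over real-valued $(\varepsilon,\delta)$-private mechanisms.

Put $L_U=1+\lceil\log_2U\rceil$, $A=1+\log(L_U/\beta)$ and $\gamma=\delta/(e^\varepsilon-1)$. The main theorem of [IOR26] is

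$$\rho^*=\Theta\big(\min\{A,\ 1+\log(1+1/\gamma)\}\big),$$

provided that $\delta\le n^{-2}$ and $\varepsilon n$ exceeds a large multiple of $A$. Its lower constant is $1/200$ and its upper constant is unspecified.

### 1.1 Our result

Let $H=1+\log U/\log A$, with $H=1$ when $\beta=0$. Define

$$T(p)=\log\Big(1+\frac1{p+\gamma}\Big),\qquad T_1=T(\beta/H),\qquad T_0=T(\beta),$$

$$\Phi=\frac U{U+1}\min\{\varepsilon n,\ T_1+T_0\},\qquad \nu=\frac{\log(1+T_1)}{\log(1+T_1/T_0)}.$$

**Theorem 1.1 (Sharp ratio for bounded summation).** *There is a universal constant $C$ with the following property. Let $U\ge2$ and $n\ge1$ be integers, and let $0<\varepsilon\le1$, $0\le\beta\le1/3$ and $0\le\delta\le1$, with $\beta+\delta>0$. Then*

$$\Phi-8\ \le\ \rho^*\ \le\ \Phi+C\log(2+\nu).\tag{1}$$

*If $\min\{U,\varepsilon n\}\le T_1+T_0$, the upper bound improves to $\Phi+C$. These upper bounds are attained by* SharpSum, *which uses an expected number of exact-real operations polynomial in $n$ and $\log U$. If $\delta\le1/5$, then also $\Phi/C\le\rho^*\le C\Phi$.*

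Since $\nu\le\log_2(1+T_1)$, the theorem always gives $\rho^*=\Phi+O(\log\log(3+\Phi))$. In particular, $\rho^*/\Phi\to1$ along every parameter sequence with $\Phi\to\infty$. The remainder is $O(1)$ when $\beta>0$ is fixed, and when $T_0\le T_1^{1-c}$ for a fixed $c\in(0,1)$.

The following special cases assume $\varepsilon n\ge T_1+T_0$.

| Regime | Value of $\rho^*$ |
|---|---|
| $\delta=0$, $\beta$ fixed, $U\to\infty$ | $\log\log U-\log\log\log\log U+O(1)$ |
| $\delta=0$, any $\beta$, $U\to\infty$ | $(1+o(1))\big(\log\log U+2\log\frac1\beta\big)$ |
| $\delta=0$, $U$ fixed, $\beta\to0$ | $\frac{2U}{U+1}\log\frac1\beta+O(1)$ |
| $\beta>0$ fixed, $\beta/H\le\gamma\le1$ | $\log\frac\varepsilon\delta+O(1)$ |
| $\beta=0$, any $U$, $\delta/\varepsilon\to0$ | $\frac{2U}{U+1}\log\frac\varepsilon\delta+O(\log\log\log\frac\varepsilon\delta)$ |

Thus, on a very large domain, requiring accuracy on every execution asymptotically doubles the optimal error. In the example of [IOR26], where $\varepsilon,\beta$ are fixed, $n=\Theta(\log\log U)$ and $\delta=n^{-2}$, the rate $\Theta(\log\log\log U)$ becomes $2\log\log\log U+O(1)$.

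Some unbounded remainder in (1) is necessary.

**Proposition 1.2 (The remainder is unbounded).** *There is a parameter sequence with $\Phi\to\infty$ and $\rho^*\ge\Phi+\log\log\log\Phi-O(1)$.*

The worst-case remainder therefore lies between the orders $\log\log\log\Phi$ and $\log\log\Phi$. We do not determine it.

### 1.2 Relation to prior work

The closest result is [IOR26], described above. It answered a question of Dong, Luo, Fanti, Shi and Yi [DLF+24] about approximate privacy. The order $\log\log U$ for pure privacy is due to Dong and Yi [DY23], following Huang, Liang and Yi [HLY21]. These analyses bound the clipping bias and the noise separately and lose at least constant factors. Joseph and Kulesza [JK26] give a recent method for choosing the clipping bound for vector sums.

Exact leading constants are known for other criteria. Kulesza, Suresh and Wang [KSW24] obtain them for worst-case squared error, and Takakura [Tak26] for local minimax squared error. Both work in the add/remove model, and their errors scale with the public range. Like [Tak26], we spend a vanishing share of the privacy budget on a preliminary phase.

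Several of our ingredients are borrowed. The scores follow the inverse sensitivity principle [AD20], and the use of trimmed sums follows the shifted inverse mechanism [FDY22]. The selection rule modifies the exponential mechanism [MT07]. The preliminary phase thresholds geometric bins as in [DLF+24], using truncated Laplace noise [GDGK20]. Charging $\delta$ only for the bins touched by a replacement goes back to [KKMN09].

The lower bound refines the geometric packing of [DY23, IOR26]. It applies privacy to an event and then to its complement, as in optimal private testing and partition selection [AS18, DVGM22].

### 1.3 Proof ideas

Suppose the error is at most $a\,m(D)$. Start from the zero database and insert slightly more than $a$ copies of a large value. For one of about $H$ choices of that value, the probability of the correct interval must rise from about $\beta/H$ to $1-\beta$. Reaching $1/2$ takes about $T_1/\varepsilon$ replacements. Going on to $1-\beta$ takes about $T_0/\varepsilon$ more.

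To match this bound, the mechanism cannot divide its budget between scale and estimate. It also cannot afford the factor two in the exponential mechanism. We select the scale and the estimate together, using a capped exponential mechanism whose tails decay at the full privacy rate. This requires that few candidates have a small score, and most of the proof constructs such candidates.

**Organization.** Section 2 collects notation and two elementary lemmas. Section 3 outlines the construction. Section 4 proves Theorem 1.1 and Proposition 1.2.

## 2 Preliminaries

**Conventions.** Logarithms are natural unless a base is shown. The letters $C,c$ denote positive universal constants. They may change between occurrences and do not depend on the tuning constants $C_1,z_0$ chosen below. Running times count exact real operations and exact samples.

Put

$$I_a(D)=[S(D)-a\,m(D),\ S(D)+a\,m(D)].$$

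An output is *accurate* for $D$ at *tolerance* $a$ if it lies in $I_a(D)$. A tolerance is *achievable* if some $(\varepsilon,\delta)$-private mechanism is accurate with probability at least $1-\beta$ on every database. Thus $\rho^*/\varepsilon$ is the infimum of the achievable tolerances. Randomly permuting the input preserves privacy and accuracy, so we treat databases as multisets.

**Trimmed sums.** Let $x_{[1]}\ge\dots\ge x_{[n]}$ be the sorted records. Set $x_{[i]}=+\infty$ for $i\le0$ and $x_{[i]}=0$ for $i>n$. For $t>0$ and any integer $k$, possibly negative, define

$$S_k^t(D)=\sum_{i>k}\min\{x_{[i]},t\}.$$

For neighbors $D,D'$,

$$x_{[i+1]}(D)\le x_{[i]}(D'),\qquad S^t_{k+1}(D)\le S^t_k(D'),\qquad 0\le S_k^t(D)-S_{k+1}^t(D)\le t.\tag{2}$$

**Privacy tools.** Write $\pi_D$ for the output law on $D$. The privacy condition $\pi_D(E)\le e^\varepsilon\pi_{D'}(E)+\delta$ is equivalent to $\pi_D(E)+\gamma\le e^\varepsilon(\pi_{D'}(E)+\gamma)$. Hence databases at replacement distance at most $k$ satisfy

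$$\pi_D(E)+\gamma\le e^{k\varepsilon}\big(\pi_{D'}(E)+\gamma\big).\tag{3}$$

We use adaptive basic composition and the Laplace mechanism. We also use the following fact [GDGK20]. Adding $\operatorname{Lap}(b)$ noise conditioned on $[-\tau,\tau]$, with $\tau\ge1$, to a query of sensitivity one is private with parameters

$$\Big(\frac1b,\ \frac{e^{1/b}-1}{2(e^{\tau/b}-1)}\Big).\tag{4}$$

**Lemma 2.1 (Two-sided group privacy).** *Let $D,D'$ be at distance at most $k$. If $\pi_D(E)\le p\le1/3$ and $\pi_{D'}(E)\ge1-\beta$, then*

$$(k+1)\varepsilon\ge T(p)+T(\beta)-2\log3.$$

*Proof.* On a shortest path from $D$ to $D'$, let $i$ be the first step at which $E$ has probability at least $1/2$. Apply (3) to $E$ up to step $i$, and to its complement from step $i-1$ onward. This gives

$$e^{i\varepsilon}(p+\gamma)\ge\tfrac12+\gamma,\qquad e^{(k-i+1)\varepsilon}(\beta+\gamma)\ge\tfrac12+\gamma.$$

Multiply these inequalities and use $\frac12+\gamma\ge(1+q+\gamma)/3$ for $q\in\{p,\beta\}$. □

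**Lemma 2.2 (From counts to exponential sums).** *Let $\alpha>0$. Consider finitely many items with weights $\chi\ge0$ and scores $d\ge b$. Suppose that, for every $s\ge0$, the items of score at most $b+s$ have total weight at most $N(1+\alpha s)^2$. Then $\sum\chi e^{-\alpha d}\le5Ne^{-\alpha b}$.*

*Proof.* Write $e^{-\alpha d}=\int_d^\infty\alpha e^{-\alpha u}\,du$, sum over the items, and use $\int_0^\infty(1+u)^2e^{-u}\,du=5$. □

## 3 Overview

**Selection at the full rate.** Each candidate output has a score $d$ that changes by at most one between neighbors. We give it probability

$$\min\{\theta e^{-\alpha d/3},\ \kappa e^{-\alpha d}\},$$

where $\kappa$ is public and $\theta$ normalizes the law. The first expression leaves enough privacy slack to pay for changes in $\theta$. The second does not involve $\theta$ and gives the tail bound. The rule is $\alpha$-private if most of the mass lies where the first expression is clearly the smaller.

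**The small-range branch.** When $U\le T_1+T_0$, a single grid of spacing $U/\varepsilon$ suffices. We select a grid point near a trimmed sum and add a public shift. The shift produces the factor $U/(U+1)$.

**The large-range branch.** Take $R\approx T_1/\varepsilon$ and $r\approx T_0/\varepsilon$. Suppose more than $R$ records have comparable size and at most $r$ lie above them. We then aim for the sum with its top $R$ records removed, on a grid matched to $x_{[R+1]}$. Otherwise we aim for the sum clipped at a floor scale, which is found with a negligible budget.

A scale with almost no records near it has score at least about $R$. Under pure privacy, these scales contribute about $He^{-\varepsilon R}$ to the failure probability. Under approximate privacy we instead suppress them, at a cost of about $\varepsilon e^{-\varepsilon R}$ in $\delta$. The remaining inaccurate candidates contribute about $e^{-\varepsilon r}$.

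**Completion.** Both branches fail with probability a small multiple of $\beta+\gamma$. If $\gamma>\beta$, a rejection step removes the failures at no cost in $\varepsilon$ or in accuracy.

## 4 Proof of the Main Theorem

### 4.1 Scope and parameter normalization

We repeatedly use $T(p/h)\le T(p)+\log h$ for $h\ge1$. If $\beta>0$, then $A\ge1+\log6$ and $H\le L_U$. Hence

$$T_0\le T_1\le A.\tag{5}$$

In Sections 4.1–4.6 we assume $\gamma\le1/6$, so that $T_0>1$. The other case is handled in Section 4.8.

Fix $\xi=10^{-3}$. A *draft* with tolerance $a$ is an $(\varepsilon,\xi\delta)$-private mechanism that, on every database, is inaccurate with probability at most $\xi(\beta+\gamma)$.

The large-range branch uses the following parameters, where $C_1$ is a large universal constant:

$$z=C_1\log(2+\nu),\qquad \Gamma_0=T_1+T_0+2z,\qquad \alpha=\frac{\varepsilon\Gamma_0}{\Gamma_0+1},$$

$$R=\Big\lceil\frac{T_1+z}{\alpha}\Big\rceil,\qquad r=\Big\lceil\frac{T_0+z}\alpha\Big\rceil,\qquad K=R+r,\qquad \Gamma=\alpha K,$$

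$$\lambda=K/r,\qquad \Lambda=\Gamma^3,\qquad \mu=1+\lceil2\log_\lambda\Lambda\rceil.$$

We take $C_1$ large enough that $z\ge32$. Then $R\ge r$, $\lambda\ge2$ and $64\le\Gamma_0\le\Gamma\le\Gamma_0+2$. Consequently

$$\alpha+1/K\le\varepsilon,\qquad \varepsilon(K+1/\alpha)\le T_1+T_0+2z+5.\tag{6}$$

We are in *pure mode* if $\gamma\le\beta/H$, and in *approximate mode* otherwise. Since $e^{-T(p)}\le p+\gamma$,

$$e^{-\alpha r}\le e^{-z}(\beta+\gamma),\qquad e^{-\alpha R}\le2e^{-z}\cdot\begin{cases}\beta/H&\text{in pure mode},\\ \gamma&\text{in approximate mode}.\end{cases}\tag{7}$$

**Lemma 4.1 (Parameter estimates).** *As $C_1\to\infty$, the quantity $\mu ze^{-z/8}$ tends to zero, uniformly in the other parameters. In pure mode, $A\le2\Gamma$ and $1+\log_\lambda U\le\mu H$.*

*Proof.* We have $R/r\ge T_1/((z+2)T_0)$. By concavity, $\log\lambda\ge\log(1+T_1/T_0)/(z+2)$. Also $\log\Gamma\le Cz\log(1+T_1)$. Hence

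$$\mu\le2+Cz^2\nu\le Cz^2e^{z/C_1}.$$

Since $z\ge C_1\log2$, the first claim follows.

In pure mode, $T_1\ge\log(H/(2\beta))$. Moreover $L_U\le2+(H-1)\log_2A\le2H\log A$. Thus

$$A\le1+\log4+T_1+\log\log A.$$

Since $\log\log A\le A/2$, we get $A\le2T_1+5\le2\Gamma\le\Lambda$. Finally, $\log_\lambda U=(H-1)\log_\lambda A\le(H-1)\mu$. □

### 4.2 The capped exponential mechanism

In this subsection $\alpha\in(0,1]$ and $z>8$ are arbitrary, and $\kappa=e^{z/4}$. Let $\Omega$ be a finite set with weights $\chi:\Omega\to[0,1]$ and scores $d:\Omega\to[0,\infty)$. Call $(\chi,d)$ *anchored* if some $\omega$ has $\chi(\omega)=1$ and $d(\omega)=0$. For an anchored pair, define

$$\pi_{\chi,d}(\omega)=\chi(\omega)\min\{\theta e^{-\alpha d(\omega)/3},\ \kappa e^{-\alpha d(\omega)}\},\tag{8}$$

with $\theta$ chosen to make the total mass one.

The total mass is continuous and nondecreasing in $\theta$, and strictly increasing on $[0,\kappa]$. It is zero at $\theta=0$ and at least one at $\theta=1$. So $\theta$ exists, is unique, and lies in $(0,1]$. It can be computed by sorting the breakpoints of this piecewise linear function.

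**Lemma 4.2 (Privacy of capped selection).** *Let $(\chi,d)$, $(\chi,d')$ and $(\chi',d')$ be anchored, with $|d-d'|\le1$ pointwise. Suppose that*

$$\kappa\sum_{\omega:\ \alpha d(\omega)\ge3z/8-3}\chi(\omega)e^{-\alpha d(\omega)}\le\frac1{10}.\tag{9}$$

*Then every $E\subseteq\Omega$ satisfies*

$$\pi_{\chi,d}(E)\le e^\alpha\pi_{\chi',d'}(E)+e\kappa\sum_\omega|\chi(\omega)-\chi'(\omega)|\,e^{-\alpha d'(\omega)}.$$

*Proof.* Let $G=\{\omega:\alpha d(\omega)<3z/8-3\}$. By (9), $\pi_{\chi,d}(G)\ge0.9$. On $G$, the second argument of the minimum in (8) is at least $e^2$ times the first. Let $\theta$ and $\theta'$ be the normalizers of $(\chi,d)$ and $(\chi,d')$.

In (8), replace $d$ by $d'$ and $\theta$ by $e^{2\alpha/3}\theta$. Each term in $G$ is multiplied by at least $e^{\alpha/3}$, and every other term by at least $e^{-\alpha}$. The new total is at least $0.9e^{\alpha/3}+0.1e^{-\alpha}>1$. Hence $\theta'\le e^{2\alpha/3}\theta$.

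Now use $d'$ and $e^{-2\alpha/3}\theta$. The factors are at most $e^{-\alpha/3}$ on $G$ and at most $e^\alpha$ elsewhere. The total is at most $0.9e^{-\alpha/3}+0.1e^\alpha$. This convex function equals one at $\alpha=0$ and is below one at $\alpha=1$, so it is below one on $(0,1]$. Hence $\theta'\ge e^{-2\alpha/3}\theta$.

Both arguments of the minimum therefore change by a factor in $[e^{-\alpha},e^\alpha]$. This gives $\pi_{\chi,d}\le e^\alpha\pi_{\chi,d'}$.

Finally, compare $\pi_{\chi,d'}$ with $\pi_{\chi',d'}$. The law with the smaller normalizer exceeds the other at $\omega$ by at most $\kappa|\chi(\omega)-\chi'(\omega)|e^{-\alpha d'(\omega)}$. Summing over $\omega$ bounds their total variation distance and proves the lemma. □

### 4.3 The small-range branch

In this subsection only, take $\alpha=\varepsilon$, let $z=z_0$ be a large universal constant, and put

$$r=\lceil(T_0+z_0)/\varepsilon\rceil,\qquad \sigma=\frac{2rU}{U+1}.$$

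> **ShiftedTrimSum.**
> **Input:** A database $D$, where $U\le T_1+T_0$.
> **Output:** An estimate of $S(D)$.
> **Guarantee:** A draft with tolerance $\sigma+1/\varepsilon$.
> 1. For each $y\in(U/\varepsilon)\mathbb Z\cap[0,nU]$, let $d_D(y)$ be the least integer $d\ge0$ with $S^U_{r+d}(D)-U/\varepsilon\le y\le S^U_{r-d}(D)$.
> 2. Sample $y$ from (8) with $\chi=1$, and return $y+\sigma$.

**Lemma 4.3 (Small-range guarantee).** ShiftedTrimSum *has the stated guarantee.*

*Proof.* By (2), scores change by at most one between neighbors. Rounding $S_r^U$ down to the grid gives a point of score zero.

The interval in Step 1 has length $U/\varepsilon$ at $d=0$, and each endpoint moves by at most $U$ when $d$ increases by one. So at most $C(1+\varepsilon s)$ points have score in $[b,b+s]$. By Lemma 2.2,

$$\sum_{d_D(y)\ge b}e^{-\varepsilon d_D(y)}\le Ce^{-\varepsilon b}.$$

For large $z_0$ this gives (9), so the mechanism is $(\varepsilon,0)$-private. It also gives

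$$\Pr[d_D(y)>r]\le C\kappa e^{-\varepsilon r}\le Ce^{-3z_0/4}(\beta+\gamma)\le\xi(\beta+\gamma).$$

Suppose that $d_D(y)\le r$, and write $m=m(D)$. Then

$$-2rm-U/\varepsilon+\sigma\ \le\ y+\sigma-S(D)\ \le\ \sigma.$$

The right side is at most $(\sigma+1/\varepsilon)m$. The left side is at least $-(\sigma+1/\varepsilon)m$ exactly when

$$\frac{U-m}{\varepsilon}\le\sigma(1+m)-2rm=\frac{2r(U-m)}{U+1}.$$

It therefore suffices that $U+1\le2\varepsilon r$. If $\beta>0$, then $U\le2A$ by (5), so $H\le3$. If $\beta=0$, then $H=1$. In both cases $U\le T_1+T_0\le2T_0+\log3\le2\varepsilon r-1$. □

### 4.4 Candidates for a large range

We return to the parameters of Section 4.1 and use tolerance $a=K+1/\alpha$. Fix a real number $t\ge1$, called the *floor*. It *suits* $D$ if, with $m=m(D)$,

$$t\le\frac{4m}3\qquad\text{and}\qquad\sum_{i:\ t<x_i\le m/\Lambda}x_i\le\frac m\alpha.\tag{10}$$

For each *level* $j\in\{0,\dots,\lfloor\log_\lambda U\rfloor\}$, define

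$$t_j=\lambda^{j+1},\qquad g_j=K\lambda^j=rt_j,\qquad W_j=[\lambda^j/\Lambda,\ \Lambda t_j).$$

The windows $W_j$ and $W_{j+\mu}$ are disjoint, so every number lies in at most $\mu$ windows. Let $k_j$ be the number of records in $W_j$, let $h_j$ be the number above it, and let $B_j$ be the sum of those below it.

The candidates form disjoint families, one for each level and one *base* family. Each candidate carries a value $y$.

The family of level $j$ has the values $y\in g_j\mathbb Z\cap[0,(n+r)t_j]$. For an integer $d\ge0$, such a candidate is *$d$-feasible* if the following hold.

- **(F1)** $x_{[R+1+d]}<t_j$ and $x_{[R+1-d]}\ge\lambda^j$.
- **(F2)** $k_j\ge R-d$ and $h_j\le r+d$.
- **(F3)** $S^{t_j}_{R+d}\le y\le S^{t_j}_{R-d}+g_j$.
- **(F4)** $B_j-d\lambda^j\le y\le B_j+(k_j+r-R+d)t_j+g_j$.

The base family has the values $y\in(rt/2)\mathbb Z\cap[0,(n+r)t]$. Such a candidate is *$d$-feasible* if the following hold.

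- **(G1)** $S_0^t-dt\le y\le S_0^t+dt+rt/2$.
- **(G2)** For every $v>0$ with at most $r-d$ records above $v$, at most $R+d$ records lie in $(v/\Lambda,v]$.

All the conditions weaken as $d$ grows, and all hold for some $d=O(n+K)$. The score $d_D(\omega)$ is the least $d$ for which $\omega$ is $d$-feasible. In (G2) it is enough to test values $v$ that occur in $D$.

**Lemma 4.4 (Stable scores with minimum zero).** *For every floor, scores change by at most one between neighbors, and every database has a candidate of score zero.*

*Proof.* A replacement changes each count by at most one, $B_j$ by at most $\lambda^j$, and $S_0^t$ by at most $t$. It changes $B_j+k_jt_j$ by at most $t_j$, because each record contributes a number in $[0,t_j]$. Together with (2), this shows that a $d$-feasible candidate is $(d+1)$-feasible for every neighbor.

If (G2) holds at $d=0$, round $S^t_0$ up to the base grid to get a candidate of score zero.

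Otherwise, some $v$ has at most $r$ records above it and more than $R$ records in $(v/\Lambda,v]$. Since $r\le R$, the record $x_{[R+1]}$ lies in this interval. Choose $j$ with $\lambda^j\le x_{[R+1]}<t_j$. Then $(v/\Lambda,v]\subseteq W_j$, so (F1) and (F2) hold at $d=0$.

The sum $S_R^{t_j}$ consists of all records below $W_j$ and of $k_j+h_j-R\le k_j+r-R$ further terms, each at most $t_j$. Rounding it up to $g_j\mathbb Z$ therefore satisfies (F3) and (F4) at $d=0$. □

Give each candidate of level $j$ the weight $w_D=\min\{1,\alpha k_j\}$, and each base candidate the weight $w_D=1$. For a set $F$ of candidates, write

$$V(F)=\sum_{\omega\in F}w_D(\omega)e^{-\alpha d_D(\omega)}.$$

We need two counting facts. First, by (2), (F3) and (G1),

$$\text{each family has at most }2+4d/r\text{ candidates of score at most }d.\tag{11}$$

Second, for $u\le u'$,

$$\sum_{j:\ u\le h_j\le u'}\min\{1,\alpha k_j\}\le\mu\big(1+\alpha(u'-u)\big).\tag{12}$$

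To prove (12), list the relevant levels in one residue class modulo $\mu$ as $j_1<\dots<j_p$. Their windows are disjoint, so $k_{j_2}+\dots+k_{j_p}\le h_{j_1}-h_{j_p}\le u'-u$. The term for $j_1$ is at most one.

Below we use $1/r\le\alpha$ without comment.

**Lemma 4.5 (Candidate counts).** *The following hold for every database and every floor.*

1. *If $k_j\le2/\alpha$, the sum of $e^{-\alpha d_D(\omega)}$ over level $j$ is at most $Ce^{-\alpha R}$.*
2. *For $0\le b\le2K$, we have $V(\{d_D\ge b\})\le C\mu\Gamma^2e^{-\alpha b}$.*
3. *For $b\ge0$, we have $V(\{d_D\ge b\})\le C\mu(1+\alpha b)e^{-\alpha b}+C\mu\Gamma^2e^{-\Gamma/4}$.*

*Proof.* For part 1, (F2) shows that all scores at level $j$ are at least $b=R-k_j$. By (F4), the values of score at most $b+s$ lie in an interval of length at most

$$(b+s)\lambda^j+(r+s)t_j+g_j\le(3+2s/r)g_j.$$

Now apply Lemma 2.2 and $\alpha b\ge\alpha R-2$.

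For part 2, a level candidate of score at most $b+s$ has $h_j\le r+b+s$. By (11) and (12), the candidates of score at most $b+s$, including the base family, have total weight at most $C\mu\Gamma^2(1+\alpha s)^2$. Apply Lemma 2.2.

For part 3, use part 2 for the scores at least $R/2$, noting that $\alpha R\ge\Gamma/2$. A level with a smaller score has $k_j\ge R/2$ and $h_j\le3R/2$. Each residue class modulo $\mu$ contains at most four such levels. By (11), these levels and the base family have at most $C\mu(1+\alpha b)(1+\alpha s)$ candidates of score at most $b+s$. Apply Lemma 2.2 once more. □

**Lemma 4.6 (Weight of inaccurate candidates).** *If $t$ suits $D$, the set $F$ of candidates with $y\notin I_a(D)$ satisfies $V(F)\le C\mu e^{-\alpha r}$.*

*Proof.* Write $S=S(D)$ and $m=m(D)$. We first show that every $r$-feasible candidate is accurate.

At level $j$, (F1) gives $x_{[K+1]}<t_j$ and $\lambda^j\le x_{[R+1-r]}\le m$. Then (F3) gives

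$$S-Km\le y\le S+K\lambda^j\le S+Km.$$

For a base candidate, (G2) with $v=m$ shows that at most $K$ records exceed $m/\Lambda$. By (10) and (G1),

$$S-y\le K(m-t)_++m/\alpha+rt,\qquad y-S\le3rt/2.$$

Both bounds are at most $am$, since $K\ge2r$ and $t\le4m/3$.

By (11) and Lemma 2.2, any single family therefore contributes at most $Ce^{-\alpha r}$ to $V(F)$. We use this bound for the base family and for the at most $2\mu$ levels whose windows contain $m$ or $m/\Lambda$.

The endpoints of a window have ratio greater than $\Lambda$, so each remaining window lies above $m$ or below $m/\Lambda$. Those above $m$ are empty and have weight zero. Call the others *low*. A low level has $t_j\le m/\Lambda^2$. There are two cases.

*At least $K$ records exceed $m/\Lambda$.* Every low level has $h_j\ge K$, so its scores are at least $R$ by (F2). A score at most $R+s$ requires $K\le h_j\le K+s$. By (11) and (12), such candidates have total weight at most $C\mu(R/r)(1+\alpha s)^2$. The low levels thus contribute at most

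$$C\mu(R/r)e^{-\alpha R}\le C\mu e^{-\alpha r},$$

because $ue^{-\alpha u}$ decreases for $u\ge1/\alpha$.

*Fewer than $K$ records exceed $m/\Lambda$.* By (F1) and (F3), a $2K$-feasible candidate at a low level satisfies

$$S-Km-3Km/\Lambda\le y\le S+3Kt_j.$$

It is accurate, since $3K/\Lambda\le1/\alpha$ and $3t_j\le m$. By Lemma 4.5(2), the candidates of larger score contribute at most $C\mu\Gamma^2e^{-2\Gamma}\le C\mu e^{-\alpha r}$. □

### 4.5 The large-range branch

> **WindowTrimSum.**
> **Input:** A database $D$.
> **Output:** An estimate of $S(D)$.
> **Guarantee:** A draft with tolerance $K+1/\alpha$.
> 1. Put $\tau=6K\Gamma$. Count the records in each bin $((4/3)^{i-1},(4/3)^i]$, for $0\le i\le\lceil\log_{4/3}U\rceil$. Add independent $\operatorname{Lap}(2K)$ noise to each count. In approximate mode, condition each noise on $[-\tau,\tau]$.
> 2. Let $t$ be the right endpoint of the highest bin whose noisy count exceeds $\tau$. If there is none, let $t=1$.
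> 3. Form the candidates for floor $t$. Sample one from (8), with $\chi=1$ in pure mode and $\chi=w_D$ in approximate mode. Return its value.

**Lemma 4.7 (Large-range guarantee).** *For a sufficiently large universal $C_1$,* WindowTrimSum *has the stated guarantee.*

*Proof.* **The floor.** A replacement changes at most two counts, each by one. So $t$ is $(1/K,0)$-private in pure mode. By (4), it is $(1/K,2\alpha e^{-\alpha R})$-private in approximate mode.

In pure mode there are at most $3L_U\le e^A\le e^{2\Gamma}$ bins, by Lemma 4.1. All noises then lie in $[-\tau,\tau]$ except with probability at most $e^{2\Gamma}e^{-3\Gamma}\le e^{-\alpha r}$. In approximate mode they always do.

On this event a selected bin is nonempty, so $t\le4m(D)/3$. Every higher bin contains at most $2\tau$ records. The right endpoints of the bins meeting $(t,m(D)/\Lambda]$ sum to at most $16m(D)/(3\Lambda)$. Hence the sum in (10) is at most

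$$2\tau\cdot\frac{16m(D)}{3\Lambda}=\frac{64m(D)}{\alpha\Gamma}\le\frac{m(D)}\alpha,$$

and $t$ suits $D$.

**Privacy of Step 3.** Fix any floor, suitable or not. In pure mode, $\chi$ differs from $w_D$ only at levels with $k_j<1/\alpha$. Lemmas 4.1 and 4.5(1), with (7), give

$$\sum_\omega\big(\chi(\omega)-w_D(\omega)\big)e^{-\alpha d_D(\omega)}\le C\mu He^{-\alpha R}\le C\mu e^{-z}\beta.\tag{13}$$

In approximate mode the left side is zero.

By Lemma 4.5(3), (13) and $\Gamma\ge2z$, the left side of (9) is at most

$$C\mu e^{z/4}\big(ze^{-3z/8}+\Gamma^2e^{-\Gamma/4}+e^{-z}\big)\le C\mu ze^{-z/8}.$$

By Lemma 4.1, this is at most $1/10$ for large $C_1$.

A candidate of score zero is either a base candidate or has $k_j\ge R$. Since $\alpha(R-1)\ge1$, it has weight one for the database and for all its neighbors. The anchoring hypotheses of Lemma 4.2 therefore hold. In pure mode, that lemma shows that Step 3 is $(\alpha,0)$-private.

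In approximate mode, a replacement changes the weights of at most $2\mu$ levels, each by at most $\alpha$. Any such level has $k_j\le2/\alpha$ in both databases. By Lemmas 4.2 and 4.5(1), Step 3 is $(\alpha,C\kappa\mu\alpha e^{-\alpha R})$-private.

By composition and (6), the whole mechanism has privacy exponent at most $\varepsilon$. Its additive parameter is zero in pure mode. In approximate mode, (7) bounds it by $C\mu e^{-3z/4}\varepsilon\gamma$. This is at most $\xi\delta$ for large $C_1$, since $\varepsilon\gamma\le\delta$.

**Accuracy.** Each candidate has probability at most $\kappa\chi e^{-\alpha d_D}$. By Lemma 4.6, (13) and (7), the failure probability is at most

$$e^{-\alpha r}+C\kappa\mu\big(e^{-\alpha r}+e^{-z}\beta\big)\le C\mu e^{-3z/4}(\beta+\gamma).$$

This is at most $\xi(\beta+\gamma)$ for large $C_1$. □

### 4.6 Completing a draft

**Lemma 4.8 (Completion).** *The tolerance $a$ of any draft is achievable. The completed mechanism makes at most two calls to the draft in expectation, with $\operatorname{poly}(n)$ further operations per call.*

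*Proof.* If $\gamma\le\beta$, use the draft unchanged. Suppose that $\gamma>\beta$, so the draft fails with probability at most $2\xi\gamma$. Put $s=\lceil1/\varepsilon\rceil$ and

$$\varphi_D(y)=\min\Big\{1,\ \frac1s\operatorname{dist}\big(D,\{D'':y\notin I_a(D'')\}\big)\Big\},$$

where the distance to the empty set is infinite. Draw $y$ from the draft law $\pi_D$, accept it with probability $\varphi_D(y)$, and repeat until acceptance. Every accepted value is accurate.

Let $B_D$ be the set of values that are inaccurate for some database within distance $s$ of $D$. It is a union of two half-lines, each of which is inaccurate for a single such database. Applying (3) to the draft gives

$$\pi_D(B_D)\le2e^2\cdot3\xi\gamma\le45\xi\gamma.$$

In particular, the acceptance probability $Z_D$ is at least $1-45\xi\gamma\ge1/2$.

For neighbors $D,D'$, we have $|\varphi_D-\varphi_{D'}|\le\varepsilon\mathbf 1_{B_D}$. The privacy inequality extends to functions with values in $[0,1]$. Using $\varepsilon\gamma\le\delta$, we obtain

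$$\int_E\varphi_D\,d\pi_D\le e^\varepsilon\int_E\varphi_{D'}\,d\pi_{D'}+46\xi\delta,\qquad 1-Z_D\le e^\varepsilon(1-Z_{D'})+46\xi\delta.$$

The second inequality gives $Z_{D'}-Z_D\le(e^\varepsilon-1)45\xi\gamma+46\xi\delta=91\xi\delta$. Dividing the first by $Z_D$ shows that the accepted laws $\hat\pi$ satisfy

$$\hat\pi_D(E)\le e^\varepsilon\hat\pi_{D'}(E)+2(91e+46)\xi\delta\le e^\varepsilon\hat\pi_{D'}(E)+\delta.$$

To compute $\varphi_D$, we need the extreme endpoints of $I_a(D'')$ over databases within distance $k$, for each $k\le n$. The least upper endpoint is obtained by setting the $k$ largest records to zero.

For the greatest lower endpoint, consider an integer cap $v\in[1,U]$ with at most $k$ records above it. Replace those records by $v$, spend the rest of the $k$ replacements raising the smallest records to $v$, and subtract $av$ from the sum. The required endpoint is the maximum of this quantity over $v$. The quantity is affine on each of the $O(n)$ integer intervals on which the set of records above $v$ is constant. It suffices to check the ends of these intervals. □

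### 4.7 The matching lower bound

**Lemma 4.9 (Additive lower bound).** *Every achievable tolerance $a$ satisfies $\varepsilon a\ge\Phi-8$.*

*Proof.* Suppose first that $H\le4$, and let $k=\lfloor a(1+1/U)\rfloor+1$. If $k>n$, then $\varepsilon a\ge\varepsilon nU/(U+1)\ge\Phi$.

Otherwise, compare the zero database with the database that has $k$ copies of $U$ and zeros elsewhere. Their accuracy intervals are disjoint, because $(k-a)U>a$. Lemma 2.1 gives

$$\varepsilon a(1+1/U)+2\ge2T_0-2\log3\ge T_1+T_0-\log4-2\log3.$$

Hence $\varepsilon a\ge\Phi-6$.

Now suppose that $H>4$, so $\beta>0$. By (5), we may assume $\varepsilon a\le2A$. Let $k=\lceil a+1/\varepsilon\rceil$. If $k>n$, then $\varepsilon a>\varepsilon n-1$ and we are done. Otherwise put

$$b=\lfloor2\varepsilon a\rfloor+2,\qquad h=\lfloor\log_bU\rfloor.$$

Since $b\le4A+2\le A^3$, we have $H\le1+3\log_bU$. Therefore $h\ge1$ and $H\le7h$.

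For $1\le j\le h$, the database with $k$ copies of $b^j$ and zeros elsewhere has accuracy interval $[(k-a)b^j,(k+a)b^j]$. We have

$$\frac{k+a}{k-a}\le1+2\varepsilon a<b,$$

so these intervals are disjoint from one another and from $[-a,a]$. One of them has probability at most $\beta/h$ on the zero database. By Lemma 2.1,

$$\varepsilon a+3\ge(k+1)\varepsilon\ge T(\beta/h)+T_0-2\log3\ge T_1+T_0-\log7-2\log3.$$

Since $3+\log7+2\log3<8$, the lemma follows. □

The next bound is needed only when $\Phi$ is small.

**Lemma 4.10 (Multiplicative lower bound).** *If $\delta\le1/5$, every achievable tolerance $a$ satisfies $\varepsilon a\ge c\Phi$.*

*Proof.* By Lemma 4.9, we may assume $\Phi\le16$.

If $a<1/3$, the databases $(v,0,\dots,0)$ with $v\in\{0,1,2\}$ have disjoint accuracy intervals. The zero database then fails with probability at least $2(2/3-1/5)/e>1/3$, which is impossible. Hence $a\ge1/3$, and $k=\lfloor3a/2\rfloor+1$ is at most $9a/2$.

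If $k\le n$, apply (3) to the zero database and the database with $k$ copies of $U$. Their intervals are disjoint, so $e^{k\varepsilon}\ge(2+3\gamma)/(1+3\gamma)$. Whether or not $k\le n$, we get

$$\varepsilon a\ge c\min\{\varepsilon n,\ 1/(1+\gamma)\}.$$

This suffices because $\Phi\le\min\{\varepsilon n,16,2/\gamma\}$. □

*Proof of Proposition 1.2.* For a large integer $r$, take $\varepsilon=1$, $\delta=0$, $\beta=e^{-r}/2$, $U=r^2$ and $n=6r$. Then $H\le3$ and $\Phi=2r+O(1)$. We may assume $\rho^*\le3r-1$, since otherwise the claim holds. The integer

$$a=\max\{2r,\lfloor\rho^*\rfloor+1\}\le3r$$

is an achievable tolerance. Put $R=a+1-r$, so $r<R\le2r+1$. Let $N$ be the largest integer with $8^{N+1}R\le U$. Then $N=\Theta(\log r)$. Define the cells $J_l=[8^lR,8^{l+1}R)$ for $1\le l\le N$. All databases below are padded with zeros.

Let $E_i$ have $a+1$ copies of $U$ and $R$ copies of $8^i$. Let $p_i(l)$ be the probability of $J_l$ on $E_i$. Accurate outputs for $E_i$ are at least $U$, so $\sum_lp_i(l)\le\beta$.

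For $1\le i<j\le N$, let $D_{ij}$ have $r$ copies of $U$ and $R$ copies each of $8^i$ and $8^j$. Replacing its copies of $U$ by $8^j$ gives a database with accuracy interval

$$[8^j+8^iR,\ (2a+1)8^j+8^iR]\subseteq J_i\cup\dots\cup J_j.$$

By (3), this union has probability at least $1-e^r\beta=1/2$ on $D_{ij}$. Both $E_i$ and $E_j$ are at distance $R$ from $D_{ij}$, so

$$\frac12\le e^R\sum_{l=i}^j\min\{p_i(l),p_j(l)\}.$$

Divide by $j-i$ and sum over $i<j$. The left side becomes at least $N(\log N-1)/2$.

On the right, bound each minimum by $p_u(l)$, where $u\in\{i,j\}$ is an endpoint farthest from $l$. Fix $u$ and $l$, with $s=|u-l|\ge1$. The other endpoint has at most $s+1$ choices, each with $j-i\ge s$. So the total coefficient of $p_u(l)$ is at most $2e^R$, and the right side is at most $2N\beta e^R=Ne^{R-r}$.

Therefore $a+1-2r=R-r\ge\log\log N-O(1)$. For large $r$ this forces $a=\lfloor\rho^*\rfloor+1$, and the proposition follows. □

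### 4.8 Public branch selection and conclusion

> **SharpSum.**
> **Input:** A database $D$ and public parameters as in Theorem 1.1.
> **Output:** An estimate of $S(D)$.
> **Guarantee:** $(\varepsilon,\delta)$-privacy and the additive upper bounds of Theorem 1.1.
> 1. If $\gamma>1/6$, lower $\delta$ so that $\gamma=1/6$, and recompute the parameters.
> 2. If $\varepsilon n\le T_1+T_0$, return $nU/(U+1)$.
> 3. Otherwise, if $U\le T_1+T_0$, run the completion of ShiftedTrimSum.
> 4. Otherwise, run the completion of WindowTrimSum.

*Proof of Theorem 1.1.* The choice of branch does not depend on the data. Privacy thus follows from Lemmas 4.3, 4.7 and 4.8. For accuracy, suppose first that $\gamma\le1/6$.

In Step 2, let $y=nU/(U+1)$. Then $y-S(D)\le y\,m(D)$, and

$$S(D)-y\le(n-y/U)\,m(D)=y\,m(D).$$

The ratio is therefore at most $\varepsilon y=\Phi$.

In Step 3, the ratio is at most

$$\varepsilon\sigma+1\le\frac{2U}{U+1}T_0+2z_0+3\le\Phi+O(1).$$

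In Step 4, $U>T_1+T_0$ implies $T_1+T_0\le\Phi+1$. By (6), the ratio is at most

$$\Phi+2C_1\log(2+\nu)+6.$$

If Step 1 lowers $\delta$, the recomputed $T_1$ is at most $\log7$. Each of the three ratios is then bounded by a universal constant. This proves the additive upper bounds, and Lemma 4.9 completes (1).

Steps 3 and 4 run only when $\varepsilon n>T_1+T_0>2$. Since $z=O(T_1)$, their trimming parameters and all scores are $O(n)$. There are $O(n\log U)$ candidates, and each feasibility test takes polynomial time. With Lemma 4.8, this gives the running time.

It remains to prove the multiplicative bounds. The lower one is Lemma 4.10. For the upper one, the constant output $y$ gives $\rho^*\le\Phi$ when $\varepsilon n\le T_1+T_0$. Assume the opposite inequality.

If $\gamma\le1$, then $\Phi\ge c(1+T_1)$, and (1) gives $\rho^*=O(\Phi)$.

If $\gamma>1$, apply (1) with privacy parameters $(\delta/3,\delta/3)$. For these parameters $T_1=O(1)$, so we obtain a mechanism with tolerance $O(1/\delta)$. It is $(0,\delta)$-private, because $e^{\delta/3}-1+\delta/3\le\delta$. Hence

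$$\rho^*=O(\varepsilon/\delta)=O(1/\gamma)=O(T_0)=O(\Phi).\qquad\square$$

## References

[AD20] Hilal Asi and John C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

[AS18] Jordan Awan and Aleksandra Slavković. Differentially private uniformly most powerful tests for binomial data. In *NeurIPS*, 2018.

[DLF+24] Wei Dong, Qiyao Luo, Giulia Fanti, Elaine Shi, and Ke Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. In *ACM CCS*, 2024.

[DVGM22] Damien Desfontaines, James Voss, Bryant Gipson, and Chinmoy Mandayam. Differentially private partition selection. *Proceedings on Privacy Enhancing Technologies*, 2022.

[DY23] Wei Dong and Ke Yi. Universal private estimators. In *PODS*, 2023.

[FDY22] Juanru Fang, Wei Dong, and Ke Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In *ACM CCS*, 2022.

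[GDGK20] Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In *AISTATS*, 2020.

[HLY21] Ziyue Huang, Yuting Liang, and Ke Yi. Instance-optimal mean estimation under differential privacy. In *NeurIPS*, 2021.

[IOR26] The instance-optimal rate for bounded summation under approximate differential privacy. AI-generated manuscript from Richard Peng's research harness, September 2026.

[JK26] Matthew Joseph and Alex Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281, 2026.

[KKMN09] Aleksandra Korolova, Krishnaram Kenthapadi, Nina Mishra, and Alexandros Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

[KSW24] Alex Kulesza, Ananda Theertha Suresh, and Yuyan Wang. Mean estimation in the add-remove model of differential privacy. In *ICML*, 2024.

[MT07] Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

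[Tak26] Shokichi Takakura. Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425, 2026.
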